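# The exact range of integrability for backward doubly stochastic Volterra integral equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the exponents $p>1$ for which Lipschitz backward doubly stochastic Volterra integral equations (BDSVIEs) are well posed in $L^p(\Omega;L^2)$ in the sense of M-solutions. Let $\alpha\in(0,1)$ bound the squared Lipschitz constant of the backward noise coefficient with respect to $(Z(t,s),Z(s,t))$. All such equations are well posed if and only if
$$1+\alpha<p<1+1/\alpha .$$
The counterexamples are scalar and linear, and they exist for every $\alpha$ and every horizon. With a deterministic kernel, a bounded free term can produce an infinite moment of order $1+1/\alpha$, and existence can fail at $p=1+\alpha$. With a random kernel, uniqueness can fail for all $p<1+\alpha$. A weak type estimate holds at the upper endpoint when there is no drift and the noise coefficient does not depend on $Y$ and vanishes at the origin.

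**Key words:** Backward doubly stochastic Volterra integral equation; M-solution; $L^p$ estimate; weighted martingale inequality; non-uniqueness

**AMS subject classifications.** 60H20; 60H10; 60G44

## 1. Introduction

Let $W$ and $B$ be independent standard Brownian motions in $\mathbb R^d$ and $\mathbb R^l$, and fix $T>0$. Let $\mathcal F^W_t$ and $\mathcal F^B_{t,T}$ be the completed $\sigma$-fields generated by the increments of $W$ on $[0,t]$ and of $B$ on $[t,T]$. Put $\mathcal F_t=\mathcal F_t^W\vee\mathcal F^B_{t,T}$ and $\Delta=\{(t,s):0\le t\le s\le T\}$. Shi, Wen and Xiong [14] studied the BDSVIE
$$
\begin{aligned}
Y(t)={}&\psi(t)+\int_t^Tf(t,s,Y(s),Z(t,s),Z(s,t))\,ds\\
&+\int_t^Tg(t,s,Y(s),Z(t,s),Z(s,t))\,d\overleftarrow B(s)-\int_t^TZ(t,s)\,dW(s),\qquad t\in[0,T].
\end{aligned}\tag{1.1}
$$
Their Theorem 3.3 gives a unique square integrable M-solution for square integrable data, provided that $f$ is Lipschitz and the squared Lipschitz constant $\alpha$ of $g$ is less than $1/(T+2)$. We ask how far the exponent $2$ in this theorem can be moved. For instance, do bounded data give a solution with moments of all orders?

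When $g=0$, (1.1) is the backward stochastic Volterra integral equation of Yong [18]. Results for it with $p\ne2$, in norms of the type $\mathbb E\int|Y|^pdt$, were obtained by Wang [15], Shi, Wang and Yong [13] and Popier [11]. When the data depend neither on $t$ nor on $Z(s,t)$, (1.1) is the backward doubly stochastic differential equation of Pardoux and Peng [10], whose $L^p$ solutions were studied by Aman [1]. For BDSVIEs, the well-posedness results known to us concern $p=2$. Besides [14], they include Owo [9], Wen and Shi [16] and Yang, Wu and Guo [17].

Our results are the following, for $0<\alpha<1$.

First, (1.1) is well posed in $L^p(\Omega;L^2)$ whenever $1+\alpha<p<1+1/\alpha$, for every horizon and in every dimension (Theorem 3.1). The case $p=2$, which covers the range of $\alpha$ hoped for in [14, Remark 3.4], is the starting point of the proof.

Second, no other exponent is possible, even for the scalar linear equation
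$$
Y(t)=\psi(t)+\sqrt\alpha\int_t^T\theta(t,s)Z(s,t)\,d\overleftarrow B(s)-\int_t^TZ(t,s)\,dW(s),\qquad|\theta|\le1.\tag{1.2}
$$

- There are a deterministic $\theta$ and a bounded $\psi$ with $\mathbb E\int_0^T|Y(t)|^{1+1/\alpha}dt=\infty$ (Theorem 4.3).
- For another deterministic $\theta$, existence fails at $p=1+\alpha$ (Theorem 4.4).
- For a random $\theta$ and $\psi=0$, there is a nonzero M-solution that is $p$-integrable for all $p<1+\alpha$ (Theorem 4.5).

Since $\alpha$ is arbitrary, these failures occur under the Lipschitz hypothesis of [14].

Finally, Section 5 examines the loss of moments. For equations such as (1.2), the solution has a tail of order at most $x^{-(1+1/\alpha)}$ when $\psi$ is bounded. A scalar equation that has bounded data and does not contain $Z(s,t)$ has all moments.

The closest earlier work concerns stochastic partial differential equations. Brzeźniak and Veraar [4], Kim and Lee [7] and Du, Liu and Zhang [6] found parabolicity conditions that depend on $p$. In our notation, the condition in [6, Lemma 1.3(i)] corresponds to $(p-1)\alpha<1$. It comes from Itô's formula for a power of a Hilbert norm. That argument does not close for (1.1), because $Z(s,t)$ enters the backward integral at time $s$ but is controlled by a $W$-martingale at time $t$.

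We use instead random weights with two time parameters, which are monotone in one parameter and a power of a martingale in the other. The passage from weighted $L^2$ bounds to $L^p$ bounds follows the extrapolation idea of Rubio de Francia [12]. Our range has the same form as the critical interval for Beltrami operators [2, 3], although no result of that theory is used.

Section 2 constructs the weights, Section 3 proves well-posedness, Section 4 contains the counterexamples, and Section 5 the tail estimates.

## 2. Preliminaries

For $t,s\in[0,T]$ put
$$\mathcal F_{t,s}=\mathcal F^W_t\vee\mathcal F^B_{s,T},\qquad\mathcal G_t=\mathcal F_{t,0},\qquad\mathcal K_s=\mathcal F_{T,s}.$$
Martingales of the filtration $(\mathcal G_t)$ are represented by integrals against $dW$. Martingales of the backward filtration $(\mathcal K_s)$ are represented by integrals against $d\overleftarrow B$. By independence, conditioning on $\mathcal G_t$ and on $\mathcal K_s$, in either order, is conditioning on $\mathcal F_{t,s}$.

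All processes are jointly measurable, and $|\cdot|$ is the Euclidean or Hilbert–Schmidt norm. For a process $X$ indexed by $[0,T]$, $\Delta$ or $[0,T]^2$, and $1<p<\infty$, set
$$\|X\|_p=\Big(\mathbb E\Big(\int|X|^2\Big)^{p/2}\Big)^{1/p},$$
where the integral is over the index set. Norms of random variables are written $\|\cdot\|_{L^p}$. The space $\mathcal H^p$ consists of the pairs $(Y,Z)$ with values in $\mathbb R^k\times\mathbb R^{k\times d}$, indexed by $[0,T]$ and $[0,T]^2$, such that $Y(s)$ and $Z(t,s)$ are $\mathcal F_s$-measurable and $\|Y\|_p+\|Z\|_p<\infty$.

**Definition 2.1.** A pair $(Y,Z)\in\mathcal H^p$ is an *M-solution* if, for almost every $t$, it satisfies (1.1) and
$$Y(t)=\mathbb E[Y(t)\,|\,\mathcal G_0]+\int_0^tZ(t,s)\,dW(s).\tag{2.1}$$

For $p=2$ this is the notion of [14]. Relation (2.1) determines $Z$ outside $\Delta$ from $Y$, and we write $\mathcal DY(t,s)=Z(s,t)$ for $t<s$. This variable is $\mathcal F_{t,s}$-measurable, hence also $\mathcal F_s$-measurable. The Doob and Burkholder–Davis–Gundy (BDG) inequalities in Hilbert space [8], applied to the $L^2(0,T;\mathbb R^k)$-valued martingale $\mathbb E[Y|\mathcal G_u]$, give
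$$\|\mathcal DY\|_p\le C_p\|Y\|_p,\qquad1<p<\infty.\tag{2.2}$$

**(H)** The free term $\psi(t)$ is $\mathcal F_T$-measurable. The maps $f$ and $g$ take values in $\mathbb R^k$ and $\mathbb R^{k\times l}$, and are $\mathcal F_s$-measurable for fixed $(t,s,y,z,\zeta)$. There are $c\ge0$ and $0<\alpha<1$ such that
$$
\begin{aligned}
|f(t,s,y,z,\zeta)-f(t,s,y',z',\zeta')|^2&\le c\big(|y-y'|^2+|z-z'|^2+|\zeta-\zeta'|^2\big),\\
|g(t,s,y,z,\zeta)-g(t,s,y',z',\zeta')|^2&\le c|y-y'|^2+\alpha\big(|z-z'|^2+|\zeta-\zeta'|^2\big).
\end{aligned}
$$

We write $f_0,g_0$ for the values at $(y,z,\zeta)=0$, and put $I_p=\|\psi\|_p+\|f_0\|_p+\|g_0\|_p$. The next result is known; see [10, Proposition 1.2] and [14, Lemma 2.5].

**Proposition 2.2.** *Let $\psi$, $F$, $G$ be square integrable, with $\psi(t)$ being $\mathcal F_T$-measurable and $F(t,s)$, $G(t,s)$ being $\mathcal F_s$-measurable. Then (1.1) with $f=F$ and $g=G$ has a unique M-solution in $\mathcal H^2$. For almost every $t$, the process*
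$$\lambda(r)=\psi(t)+\int_r^TF(t,s)\,ds+\int_r^TG(t,s)\,d\overleftarrow B(s)-\int_r^TZ(t,s)\,dW(s),\qquad r\in[t,T],\tag{2.3}$$
*is $\mathcal F_r$-measurable and continuous, with $\mathbb E\sup_r|\lambda(r)|^2<\infty$ and $\lambda(t)=Y(t)$.*

We now introduce the weights.

**Definition 2.3.** Let $-1<\gamma<1$. Let $\xi>0$ be $\mathcal F_{T,0}$-measurable, with $\xi$ and $1/\xi$ bounded. Put
$$
N(t,s)=\begin{cases}\mathbb E\big[\sup_{u\le t}\mathbb E[\xi|\mathcal G_u]\,\big|\,\mathcal K_s\big],&\gamma\ge0,\\[2pt]
\mathbb E\big[\sup_{u\ge s}\mathbb E[\xi|\mathcal K_u]\,\big|\,\mathcal G_t\big],&\gamma<0.\end{cases}
$$
We call $w=N^\gamma$ a *$\gamma$-weight*, and set
$$\mu=\min\Big\{1,\frac{1+\gamma}{1-\gamma}\Big\},\qquad\nu=\max\Big\{1,\frac{1+\gamma}{1-\gamma}\Big\}.$$

The variable $w(t,s)$ is $\mathcal F_{t,s}$-measurable. The field $w$ is bounded, bounded away from zero, and continuous in probability. Let $N^*=\sup_sN(T,s)$ if $\gamma\ge0$, and $N^*=\sup_tN(t,0)$ if $\gamma<0$. Monotonicity and two applications of Doob's inequality give
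$$\mathbb E[\xi|\mathcal F_{t,s}]\le N(t,s)\le N^*,\qquad\|N^*\|_{L^r}\le\Big(\frac r{r-1}\Big)^2\|\xi\|_{L^r}\quad(r>1).\tag{2.4}$$

**Lemma 2.4.** *Let $w$ be a $\gamma$-weight, let $0\le a\le b\le T$, and let $t,s\in[0,T]$. If $X(u)=X(a)+\int_a^uz\,dW$ is a square integrable $\mathcal G$-martingale, then*
$$\mathbb E\,w(b,s)|X(b)|^2\ge\mathbb E\,w(a,s)|X(a)|^2+\mu\,\mathbb E\int_a^bw(u,s)|z(u)|^2du.\tag{2.5}$$
*If $X(u)=X(b)+\int_u^bz\,d\overleftarrow B$ is a square integrable backward $\mathcal K$-martingale, then*
$$\mathbb E\,w(t,a)|X(a)|^2\le\mathbb E\,w(t,b)|X(b)|^2+\nu\,\mathbb E\int_a^bw(t,u)|z(u)|^2du.\tag{2.6}$$

*Proof.* The case $\gamma=0$ is the Itô isometry. We make two computations in forward time; both apply equally in backward time.

If $v$ is bounded, adapted and monotone, then
$$\mathbb E\big[v(b)|X(b)|^2-v(a)|X(a)|^2\big]=\mathbb E\int_a^bv|z|^2du+\mathbb E\int_a^b|X|^2dv.$$
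For $\gamma>0$ the process $w(\cdot,s)$ increases, which gives (2.5). For $\gamma<0$ the process $w(t,\cdot)$ decreases in backward time, which gives (2.6).

Next let $N$ be a martingale with values in a compact subset of $(0,\infty)$, write $dN=n^\top dW$, and let $\phi\in C^2$. The drift of $\phi(N)|X|^2$ is
$$\phi(N)|z|^2+2\phi'(N)\langle X,zn\rangle+\tfrac12\phi''(N)|n|^2|X|^2.$$
Completing the square shows that this drift is at most
$$\big(\phi-2(\phi')^2/\phi''\big)(N)\,|z|^2\tag{2.7}$$
when $\phi''<0$, and at least (2.7) when $\phi''>0$. For $\phi(x)=x^\gamma$, (2.7) equals $\frac{1+\gamma}{1-\gamma}N^\gamma|z|^2$. Localize and take expectations, using $\mathbb E\sup|X|^2<\infty$. This gives (2.6) for $\gamma>0$ and (2.5) for $\gamma<0$. ∎

**Lemma 2.5.** *In the setting of Proposition 2.2, let $w$ be a $\gamma$-weight and $\beta>0$. For almost every $t$, and for both choices $v(s)=w(s,s)$ and $v(s)=w(t,s)$,*
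$$
\begin{aligned}
&\mathbb E\,e^{\beta t}w(t,t)|Y(t)|^2+\mu\,\mathbb E\int_t^Te^{\beta s}v(s)|Z(t,s)|^2ds\\
&\qquad\le\mathbb E\,e^{\beta T}v(T)|\psi(t)|^2+\mathbb E\int_t^Te^{\beta s}v(s)\big(\nu|G(t,s)|^2+\beta^{-1}|F(t,s)|^2\big)ds.
\end{aligned}\tag{2.8}
$$

*Proof.* Fix $t$ and suppress it in $F,G,Z$. For $t\le a<b\le T$, (2.3) gives
$$\Xi:=\lambda(a)+\int_a^bZ\,dW=\lambda(b)+\int_a^bG\,d\overleftarrow B+J,\qquad J=\int_a^bF\,du.$$
Apply (2.5) to $\Xi$ with the weight $w(\cdot,a)$, and (2.6) to $\Xi-J$ with the weight $w(b,\cdot)$. Both inequalities involve $w(b,a)$. Since $|\Xi|^2\le|\Xi-J|^2+2\langle\Xi,J\rangle$, we obtain
$$
\begin{aligned}
&\mathbb E\,w(a,a)|\lambda(a)|^2+\mu\,\mathbb E\int_a^bw(u,a)|Z|^2du\\
&\qquad\le\mathbb E\,w(b,b)|\lambda(b)|^2+\mathbb E\int_a^b\big(\nu w(b,u)|G|^2+2w(b,a)\langle\Xi,F\rangle\big)du.
\end{aligned}
$$
Sum over a partition of $[t,T]$ and let its mesh tend to zero. The weight is bounded and continuous in probability, and $\sup_{u\in[a,b]}\|\Xi-\lambda(u)\|_{L^2}\to0$ uniformly over the partition. In the limit we get (2.8) for $v(s)=w(s,s)$, without exponential factors and with $2\langle\lambda,F\rangle$ in place of $\beta^{-1}|F|^2$. Apply this to $e^{\beta r/2}\lambda(r)$ and use $2\langle\lambda,F\rangle-\beta|\lambda|^2\le\beta^{-1}|F|^2$.

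For the second choice of $v$, repeat the argument with the weight $(u,s)\mapsto w(t,s)$. It satisfies (2.6), and on $[t,T]$ it satisfies (2.5) with equality and constant $1\ge\mu$. ∎

**Lemma 2.6.** *Let $p\in(1,\infty)\setminus\{2\}$ and $|\gamma|<1$, and assume that $r:=\gamma/(1-2/p)>1$. Let $a(s),b(s)\ge0$ be $\mathcal F_s$-measurable and let $b_0\ge0$ be $\mathcal F_T$-measurable. Assume that $A=\int_0^Ta\,ds$ and $D=b_0+\int_0^Tb\,ds$ are integrable. If*
$$\mathbb E\int_0^Tw(s,s)a(s)\,ds\le\mathbb E\Big[w(T,T)b_0+\int_0^Tw(s,s)b(s)\,ds\Big]$$
*for every $\gamma$-weight $w$, then $\mathbb EA^{p/2}\le C_{p,\gamma}\,\mathbb ED^{p/2}$.*

*Proof.* Let $p>2$, so that $\gamma>0$. By (2.4) and Jensen's inequality, $\mathbb E[\xi^\gamma|\mathcal F_s]\le w(s,s)\le(N^*)^\gamma$. Hence
$$\mathbb E\,\xi^\gamma A\le\mathbb E\,(N^*)^\gamma D\le C\|\xi^\gamma\|_{L^{p/(p-2)}}\|D\|_{L^{p/2}}.$$
Taking the supremum over $\xi$ proves the claim.

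Let $p<2$, so that $\gamma<0$. Now $(N^*)^\gamma\le w(s,s)\le\mathbb E[\xi^\gamma|\mathcal F_s]$, and therefore $\mathbb E(N^*)^\gamma A\le\mathbb E\xi^\gamma D$. By Hölder's inequality and (2.4),
$$\mathbb EA^{p/2}\le\big(\mathbb E(N^*)^\gamma A\big)^{p/2}\big(\mathbb E(N^*)^r\big)^{1-p/2}\le C\big(\mathbb E\xi^\gamma D\big)^{p/2}\big(\mathbb E\xi^r\big)^{1-p/2}.$$
Choose $\xi^r=D_{n,\varepsilon}^{p/2}$ with $D_{n,\varepsilon}=(D\wedge n)\vee\varepsilon$, so that $\xi^\gamma=D_{n,\varepsilon}^{p/2-1}$. Let $n\to\infty$ and then $\varepsilon\to0$. ∎

## 3. Well-posedness in $\mathcal H^p$

### 3.1. BDSVIE

**Theorem 3.1.** *Assume (H), and let $1+\alpha<p<1+1/\alpha$. If $I_p<\infty$, then (1.1) has a unique M-solution in $\mathcal H^p$, and*
$$\|Y\|_p+\|Z\|_p\le CI_p,\qquad C=C(p,\alpha,c,T).\tag{3.1}$$

*Proof.* At $\gamma=1-2/p$ we have $\frac{1+\gamma}{1-\gamma}=p-1$. For this $\gamma$, the hypothesis on $p$ says exactly that $\alpha\nu<\mu$. If $p=2$, take $\gamma=0$. Otherwise move $\gamma$ slightly away from zero, so that $\alpha\nu<\mu$ still holds and Lemma 2.6 applies. Then choose $\beta$ so large that
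$$\kappa:=\alpha\nu+\frac c\beta<\mu,\qquad\delta:=\sqrt{\frac\kappa\mu}+\sqrt{\frac c\beta\Big(\nu+\frac1\beta\Big)}<1.$$
In Steps 1–3 we assume that $I_2<\infty$. No constant will depend on the particular $\gamma$-weight $w$.

*Step 1: an auxiliary equation.* Let $y,\bar y$ be square integrable processes that are $\mathcal F_s$-measurable at each time $s$. Consider (1.1) with the arguments of $f$ and $g$ replaced by
$$\big(t,s,y(s),Z(t,s),\mathcal D\bar y(t,s)\big).$$
Freeze $Z(t,s)$ in these arguments and apply Proposition 2.2. By (2.8) with $w=1$ and $\alpha+c/\beta<1$, the resulting map is a contraction for the norm $(\mathbb E\iint_\Delta e^{\beta s}|Z|^2)^{1/2}$. So the auxiliary equation has a unique solution $(Y,Z)$, and we write $Y=\Gamma(y,\bar y)$.

Let $F_1,G_1$ be the values of $f,g$ at $(t,s,y(s),0,\mathcal D\bar y(t,s))$, and let $F,G$ be their values along the solution. Choose $\varepsilon>0$ with $(1+\varepsilon)\kappa<\mu$. Then
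$$\nu|G|^2+\beta^{-1}|F|^2\le(1+\varepsilon)\kappa|Z|^2+C(|F_1|^2+|G_1|^2).$$
Integrating (2.8) over $t$, with $v(s)=w(s,s)$, yields
$$
\begin{aligned}
&\mathbb E\int_0^Tw(s,s)\Big(|Y(s)|^2+\int_0^s|Z(t,s)|^2dt\Big)ds\\
&\qquad\le C\,\mathbb E\Big[w(T,T)\int_0^T|\psi|^2dt+\int_0^Tw(s,s)\int_0^s(|F_1|^2+|G_1|^2)\,dt\,ds\Big].
\end{aligned}\tag{3.2}
$$

*Step 2: contraction for every weight.* Put $\|y\|_w^2=\mathbb E\int_0^Te^{2\beta t}w(t,t)|y(t)|^2dt$. We vary the two arguments of $\Gamma$ separately. In each case we apply (2.8) to the difference of the solutions, multiply by $e^{\beta t}$, and integrate over $t$. The terms containing the difference of the $Z$'s on $\Delta$ are absorbed, because $\kappa<\mu$.

For the second argument, use $v(s)=w(t,s)$. This gives
$$
\begin{aligned}
\|\Gamma(y,\bar y)-\Gamma(y,\bar y')\|_w^2&\le\kappa\int_0^Te^{2\beta s}\,\mathbb E\int_0^sw(t,s)|\mathcal D(\bar y-\bar y')(t,s)|^2dt\,ds\\
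&\le\frac\kappa\mu\|\bar y-\bar y'\|_w^2.
\end{aligned}
$$
The last inequality is (2.5) on $[0,s]$, applied to the martingale $\mathbb E[\bar y(s)-\bar y'(s)|\mathcal G_u]$.

For the first argument, use $v(s)=w(s,s)$ and $\int_0^se^{\beta t}dt\le e^{\beta s}/\beta$. This gives
$$\|\Gamma(y,\bar y)-\Gamma(y',\bar y)\|_w^2\le\frac c\beta\Big(\nu+\frac1\beta\Big)\|y-y'\|_w^2.$$
Thus $y\mapsto\Gamma(y,y)$ is a $\delta$-contraction for each of the equivalent norms $\|\cdot\|_w$. Its fixed point gives the unique M-solution in $\mathcal H^2$, and
$$\|Y\|_w\le(1-\delta)^{-1}\|\Gamma(0,0)\|_w.\tag{3.3}$$

*Step 3: the estimate.* Combine (3.3) with (3.2) for $y=\bar y=0$, and apply Lemma 2.6 if $p\neq2$. We obtain $\|Y\|_p\le CI_p$, and then $\|\mathcal DY\|_p\le CI_p$ by (2.2). Next, (3.2) for $y=\bar y=Y$ and Lemma 2.6 give $\|Z|_\Delta\|_p\le CI_p$. This proves (3.1) whenever $I_2<\infty$. For $p\ge2$ the theorem follows, since $\mathcal H^p\subset\mathcal H^2$.

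*Step 4: the case $p<2$.* Let $(Y^i,Z^i)\in\mathcal H^2$, $i=1,2$, be M-solutions with data $(\psi^i,f+F^i,g+G^i)$. Here $F^i,G^i$ are processes, and $\psi^i$, $f_0+F^i$, $g_0+G^i$ are square integrable. The difference solves an equation satisfying (H) with the same constants. Step 3 therefore gives
$$\|Y^1-Y^2\|_p+\|Z^1-Z^2\|_p\le C\big(\|\psi^1-\psi^2\|_p+\|F^1-F^2\|_p+\|G^1-G^2\|_p\big).\tag{3.4}$$

Truncate $\psi,f_0,g_0$ pointwise. By (3.4) the corresponding solutions converge in $\mathcal H^p$. By the BDG and Hölder inequalities, every term of (1.1) and (2.1) converges in $L^p(dt\times d\mathbb P)$. The limit is therefore an M-solution, and it satisfies (3.1).

For uniqueness, let $(Y,Z)\in\mathcal H^p$ be any M-solution, and let $F,G$ be the values of $f,g$ along it. The equation with the fixed data $(\psi,F,G)$ has only one M-solution in $\mathcal H^p$, as conditioning on $\mathcal G_t$ shows. Hence the $\mathcal H^2$ solutions $(Y_n,Z_n)$ for the truncated data $(\psi_n,F_n,G_n)$ converge to $(Y,Z)$ in $\mathcal H^p$.

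The pair $(Y_n,Z_n)$ also solves the equation with data $(\psi_n,f+\tilde F_n,g+\tilde G_n)$, where
$$\tilde F_n(t,s)=F_n(t,s)-f(t,s,Y_n(s),Z_n(t,s),Z_n(s,t))$$
and $\tilde G_n$ is defined likewise. By (H), $f_0+\tilde F_n$ and $g_0+\tilde G_n$ are square integrable, and $\|\tilde F_n\|_p+\|\tilde G_n\|_p\to0$. Applying (3.4) to these approximations of two M-solutions shows that they coincide. ∎

**Remark 3.2.** If $g$ does not depend on $(z,\zeta)$, then $\alpha$ can be taken arbitrarily small and every $p\in(1,\infty)$ is allowed. This includes Yong's equation, where $g=0$.

### 3.2. FDSVIE

The forward equation (FDSVIE) of [14] is
$$
\begin{aligned}
P(t)={}&\varphi(t)+\int_0^tb(t,s,P(s),Q(t,s),Q(s,t))\,ds\\
&+\int_0^t\sigma(t,s,P(s),Q(t,s),Q(s,t))\,dW(s)-\int_0^tQ(t,s)\,d\overleftarrow B(s).
\end{aligned}\tag{3.5}
$$
Here $\varphi(t)$ is $\mathcal F_t$-measurable, and an M-solution also satisfies $P(t)=\mathbb E[P(t)|\mathcal K_T]+\int_t^TQ(t,s)\,d\overleftarrow B(s)$.

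**Corollary 3.3.** *Let $b,\sigma$ satisfy, for $s<t$, the conditions that (H) imposes on $f,g$. If $1+\alpha<p<1+1/\alpha$ and $\|\varphi\|_p+\|b_0\|_p+\|\sigma_0\|_p<\infty$, then (3.5) has a unique M-solution with $\|P\|_p+\|Q\|_p<\infty$.*

*Proof.* Reverse time and exchange the two Brownian motions. Then (3.5) becomes (1.1) with an $\mathcal F_t$-measurable free term $\psi(t)$. Write $\psi(t)=\mathbb E[\psi(t)|\mathcal K_T]+\int_t^T\chi(t,s)\,d\overleftarrow B(s)$. As in (2.2), $\|\chi\|_p\le C\|\psi\|_p$. Add $\chi$ to $g$ and apply Theorem 3.1. ∎

The free terms in the next section are $\mathcal F^W_t$-measurable, so the same reversal shows that this range is also exact for (3.5).

## 4. Sharpness of the range

In this section $k=d=l=1$, the constants $\alpha\in(0,1)$ and $T>0$ are arbitrary, and
$$q=1+\alpha,\qquad p^*=1+1/\alpha .$$
These two exponents are conjugate.

### 4.1. A family of linear equations

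Suppose that $\psi(t)$ is $\mathcal F^W_t$-measurable, that $\theta(t,s)$ is $\mathcal F^B_{s,T}$-measurable, and that $|\theta|\le1$. Then (1.2) satisfies (H), and its backward integral is $\mathcal F_t$-measurable. Hence an M-solution has $Z=0$ on $\Delta$, and the equation reduces to
$$Y(t)=\psi(t)+\sqrt\alpha\int_t^T\theta(t,s)\,\mathcal DY(t,s)\,d\overleftarrow B(s).\tag{4.1}$$

This equation is invariant under changes of time. Let $\tau$ be an increasing, piecewise linear bijection from an interval $J\subset[0,T]$ onto $[0,L)$, where $L\le\infty$. Define Brownian motions on $[0,L)$ by $d\tilde W(\tau(t))=\sqrt{\tau'(t)}\,dW(t)$ and $d\tilde B(\tau(t))=\sqrt{\tau'(t)}\,dB(t)$. If $(\tilde\theta,\tilde\psi,\tilde Y)$ solves (4.1) on $[0,L)$, then
$$\theta(t,s)=\tilde\theta(\tau(t),\tau(s)),\qquad\psi=\sqrt{\tau'}\,\tilde\psi\circ\tau,\qquad Y=\sqrt{\tau'}\,\tilde Y\circ\tau$$
solve it on $J$. Indeed, $\mathcal DY(t,s)=\sqrt{\tau'(t)\tau'(s)}\,\mathcal D\tilde Y(\tau(t),\tau(s))$. All the norms $\|\cdot\|_p$ are preserved. We call this operation *transport*.

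The examples are built from two processes. One is a discrete stochastic exponential. The other solves a linear Volterra equation whose kernel has so many sign changes that its $L^1$ and $L^2$ norms remain comparable. The mechanism behind the second is the concentration of norms in products of large Gaussian matrices; compare [5].

**Lemma 4.1.** *Let $L\ge2$ be an integer and $\delta>0$. There are $h\in\{1,\frac12,\frac13,\dots\}$ and a deterministic $\theta:[0,L]^2\to\{-1,0,1\}$ with*
$$\theta(t,s)^2=\mathbf 1_{\{i(t)<i(s)\}},\qquad i(t)=\lfloor t/h\rfloor,$$
*such that the solutions of*
$$V(s)=1+\int_0^s\theta(t,s)V(t)\,dW(t),\qquad M(s)=1+\alpha^{-1/2}\int_0^s\theta(t,s)^2M(t)\,dW(t)$$
*satisfy, for all $s\in[0,L]$,*
$$\mathbb EV(s)^2\le e^s,\qquad\mathbb E|V(s)|\ge\tfrac13e^{s/2},\qquad\mathbb P\big(|V(L)-1|<\delta e^{L/2}\big)\le2\delta,\tag{4.2}$$
$$\tfrac12e^{s/2}\le\|M(s)\|_{L^q}\le2e^{s/2}.\tag{4.3}$$

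*Proof.* Call $[ih,(i+1)h)$ the $i$-th *layer*. The martingale $M(s)$ is a product of $i(s)$ independent factors $1+\sqrt{h/\alpha}\,\eta$, with $\eta$ standard normal. Since $q-1=\alpha$,
$$\mathbb E\big|1+\sqrt{h/\alpha}\,\eta\big|^q=1+\tfrac q2h+o(h).$$
Fix $h$ so small that (4.3) holds and $(1+h)^{i(s)}\ge e^s/2$ on $[0,L]$.

Let $n$ be a power of $2$, and let $H$ be an $n\times n$ matrix with entries $\pm1$ and orthogonal rows. Divide each layer into $n$ equal cells, and each cell into $n$ equal subcells. Let $j(t)$ be the position of the cell of $t$ in its layer, and $\ell(t)$ the position of the subcell of $t$ in its cell. Define
$$\theta(t,s)=H_{j(s),\ell(t)}\mathbf 1_{\{i(t)<i(s)\}}.$$
Then $V$ takes a single value $V_{i,j}$ on cell $j$ of layer $i$, and $V_{0,j}=1$. Put $\varrho_i^2=n^{-1}\sum_jV_{i,j}^2$. The rows of $H$ are orthogonal, so given $\mathcal F^W_{ih}$ the increments $V_{i+1,j}-V_{i,j}$ are independent $N(0,h\varrho_i^2)$ variables. Thus
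$$V_{i+1,j}=V_{i,j}+\sqrt h\,\varrho_i\eta_{i,j}$$
with independent standard normal variables $\eta_{i,j}$. The law of $V_{i,j}$ does not depend on $j$, and $\mathbb EV_{i,j}^2=(1+h)^i$. This gives the first bound in (4.2). Moreover,
$$\frac{\varrho_{i+1}^2}{\varrho_i^2}=1+\frac{2\sqrt h}{n\varrho_i}\sum_jV_{i,j}\eta_{i,j}+\frac hn\sum_j\eta_{i,j}^2.$$
The middle term has law $N(0,4h/n)$, so the ratio tends to $1+h$ in probability as $n\to\infty$. Consequently $V_{i,j}$ converges in law to $N(1,v-1)$, where $v=(1+h)^i$.

The first absolute moment of this limit is at least
$$\max\big\{1,\sqrt{2(v-1)/\pi}\big\}\ge\sqrt{v/(1+\pi/2)},$$
which exceeds $\frac13e^{s/2}$ when $i=i(s)$. At $s=L$ its variance is at least $e^L/4$. So it gives mass at most $4\delta/\sqrt{2\pi}<2\delta$ to an interval of length $2\delta e^{L/2}$. Only finitely many $i$ are involved, and (4.2) follows for large $n$. ∎

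Let $X(t)$ and $R(t)$ be the variables $V(L-t)$ and $M(L-t)$ constructed from the Brownian motion $B(L)-B(L-\cdot)$. Put $\bar\theta(t,s)=\theta(L-s,L-t)$. Then $\bar\theta^2=\theta^2$ almost everywhere, and
$$
\begin{aligned}
X(t)&=1+\int_t^L\bar\theta(t,s)X(s)\,d\overleftarrow B(s),\\
R(t)&=1+\alpha^{-1/2}\int_t^L\bar\theta(t,s)^2R(s)\,d\overleftarrow B(s).
\end{aligned}\tag{4.4}
$$

Partition $[0,T)$ into consecutive intervals $J_j$ of length $2^{-j}T$, $j\ge1$.

**Lemma 4.2.** *On each $J_j$, let $(\theta_j,\psi_j,Y_j)$ be the transport of a square integrable solution of (4.1) on some $[0,L_j]$, with a kernel $\theta$ or $\bar\theta$ as above. Let $\psi=\psi_j$ on $J_j$, let $\theta=\theta_j$ on $J_j\times J_j$, and let $\theta=0$ elsewhere. Then any M-solution of (1.2), in any $\mathcal H^p$ with $p>1$, satisfies $Y=Y_j$ on $J_j$.*

*Proof.* For $t\in J_j$, the kernel vanishes unless $s$ lies in a later layer of $J_j$. So (4.1) determines $Y$ on each layer from its values on the later layers of $J_j$. There are finitely many of these, and backward induction applies. ∎

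### 4.2. The upper endpoint

**Theorem 4.3.** *There are a deterministic $\theta$ with values in $\{-1,0,1\}$ and an $\mathcal F^W_t$-adapted $\psi$ with $|\psi|\le1$ such that the M-solution of (1.2) in $\mathcal H^2$ satisfies*
$$\mathbb E\Big(\int_0^T|Y(t)|^2dt\Big)^{p^*/2}=\infty.$$
*In particular $\mathbb E\int_0^T|Y(t)|^{p^*}dt=\infty$, and there is no M-solution in $\mathcal H^p$ for any $p\ge p^*$.*

*Proof.* We first work on $[0,L]$, with $\theta$ from Lemma 4.1 and
$$\psi(t)=\operatorname{sgn}V(t)\,\mathbf 1_{[L-1,L)}(t).$$
Let $Y$ be the square integrable solution of (4.1). We show by duality that $\|Y\|_{p^*}\to\infty$ as $L\to\infty$.

For a square integrable $\mathcal F^W_t$-adapted process $U$, put $\mathcal SU(s)=\int_0^s\theta(t,s)U(t)\,dW(t)$. By (4.1), (4.4) and the isometry for $d\overleftarrow B$,
$$\mathbb E\,Y(t)U(t)R(t)=\mathbb E\,\psi(t)U(t)+\mathbb E\int_t^L\theta(t,s)\,\mathcal DY(t,s)\,U(t)R(s)\,ds.$$
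Integrate over $t$. By the isometry for $dW$, the last term becomes $\mathbb E\int_0^LY(s)R(s)\,\mathcal SU(s)\,ds$. Therefore
$$\mathbb E\int_0^LYR\,(U-\mathcal SU)\,dt=\mathbb E\int_0^L\psi U\,dt.\tag{4.5}$$

The variables $\mathcal S^m1(s)$, $m\ge0$, lie in different Wiener chaoses. By induction, $\mathbb E|\mathcal S^m1(s)|^2=\binom{i(s)}mh^m$. We have $V=\sum_m\mathcal S^m1$, a finite sum. Choose
$$U=\sum_m(m+1)\mathcal S^m1,$$
so that $U-\mathcal SU=V$. Put $\bar m(s)=1+i(s)h/(1+h)$. The formula for the variance of a binomial law gives
$$\mathbb E|U(s)-\bar m(s)V(s)|^2=(1+h)^{i(s)}\frac{i(s)h}{(1+h)^2}\le Le^L.$$
On $[L-1,L)$ we have $\bar m\ge L/2$. Hence, by (4.2),
$$\mathbb E\int_0^L\psi U\,dt\ge\frac L6e^{(L-1)/2}-\sqrt L\,e^{L/2}\ge\Big(\frac L{10}-\sqrt L\Big)e^{L/2}.\tag{4.6}$$

To bound $VR$, use Jensen's inequality in $W$, the subadditivity of $x^{q/2}$, Doob's inequality and (4.3):
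$$
\begin{aligned}
\|VR\|_q^q&\le\mathbb E\Big(\int_0^Le^tR(t)^2dt\Big)^{q/2}\\
&\le\sum_{m=0}^{L-1}e^{q(m+1)/2}\,\mathbb E\sup_{m\le t\le m+1}|R(t)|^q\le C_\alpha Le^{qL/2}.
\end{aligned}
$$
Together with (4.5), (4.6) and Hölder's inequality, this gives
$$\|Y\|_{p^*}\ge c_\alpha\big(L/10-\sqrt L\big)L^{-1/q}\longrightarrow\infty.$$

Transport this solution to $J_j$ by a map $\tau$ that is linear on each half of $J_j$ and sends the second half onto $[L-1,L)$. Multiply the solution and its free term by $\sqrt{|J_j|/2}$. Then $|\psi_j|\le1$, and $\|Y_j\|_{p^*}\ge j$ if $L=L_j$ is large enough. Theorem 3.1 provides an M-solution in $\mathcal H^2$ for the glued equation. By Lemma 4.2, it satisfies $\|Y\|_{p^*}\ge j$ for all $j$. ∎

By Theorem 3.1, this solution belongs to $\mathcal H^p$ for every $p<p^*$. Its critical exponent is therefore exactly $1+1/\alpha$.

### 4.3. The lower endpoint

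**Theorem 4.4.** *There are a deterministic $\theta$ with values in $\{-1,0,1\}$ and an $\mathcal F^W_t$-adapted $\psi$ with $\|\psi\|_{1+\alpha}<\infty$ such that (1.2) has no M-solution in $\mathcal H^{1+\alpha}$.*

*Proof.* On $[0,L]$ take $Y=MX$. Then $\mathcal DY(t,s)=\alpha^{-1/2}\theta(t,s)^2M(t)X(s)$. By (4.4), $Y$ solves (4.1) with kernel $\bar\theta$ and free term $\psi=M$. Subadditivity, Doob's inequality and (4.3) give
$$\|\psi\|_q^q\le\sum_{m=1}^L\mathbb E\sup_{t\le m}|M(t)|^q\le C_\alpha e^{qL/2}.$$
Since $q<2$, Minkowski's inequality, independence, (4.2) and (4.3) give
$$\|Y\|_q^2\ge\int_0^L\|M(t)\|_{L^q}^2\|X(t)\|_{L^q}^2\,dt\ge\frac{Le^L}{36}.$$
Thus $\|Y\|_q/\|\psi\|_q\to\infty$ as $L\to\infty$. After transport and normalization we obtain solutions on $J_j$ with $\|\psi_j\|_q=2^{-j}$ and $\|Y_j\|_q\ge j$. Lemma 4.2 completes the proof. ∎

**Theorem 4.5.** *There is a random kernel, with $\theta(t,s)$ being $\mathcal F^B_{s,T}$-measurable and $|\theta|\le1$, such that (1.2) with $\psi=0$ has a nonzero M-solution belonging to $\mathcal H^p$ for every $1<p<1+\alpha$.*

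*Proof.* By transport it suffices to work on $[0,\infty)$.

*Step 1.* We construct a kernel $\theta$ and a nonzero process $X$, with $X(t)$ being $\mathcal F^B_{t,\infty}$-measurable, such that for every $\varepsilon>0$
$$X(t)=\int_t^\infty\theta(t,s)X(s)\,d\overleftarrow B(s),\qquad\mathbb EX(t)^2\le C_\varepsilon e^{-(1-\varepsilon)t}.\tag{4.7}$$

Let $t_2=0$ and $t_{j+1}=t_j+j$. On $[t_j,t_{j+1}]$ take a translate $(\bar\theta_j,X_j)$ of the pair $(\bar\theta,X)$ in (4.4), with $L=j$ and $\delta=j^{-2}$. Put
$$\xi_j=X_j(t_j)-1,\qquad A_j=\{|\xi_j|\ge j^{-2}e^{j/2}\},\qquad E_j=\bigcap_{i>j}A_i.$$
The events $A_j$ are independent and $\mathbb P(A_j)\ge1-2j^{-2}$, so $\mathbb P(E_j)>0$. Define
$$a_2=1,\qquad a_{j+1}=(j+1)^2e^{-(j+1)/2}a_j,\qquad\eta_j=a_{j+1}\xi_{j+1}\mathbf 1_{E_{j+1}}.$$
Then $\eta_j$ depends only on the increments of $B$ after $t_{j+1}$, and $|\eta_j|\ge a_j$ on $E_j$.

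For $t\in[t_j,t_{j+1})$, set $X(t)=\eta_jX_j(t)$ and
$$
\theta(t,s)=\begin{cases}\bar\theta_j(t,s),&t\le s<t_{j+1},\\[2pt]
\dfrac{a_{j+1}}{\eta_{j+1}}\mathbf 1_{E_{j+1}}\,\bar\theta_{j+1}(t_{j+1},s),&t_{j+1}\le s<t_{j+2},\\[4pt]
0,&s\ge t_{j+2}.\end{cases}
$$
The middle expression is read as zero outside $E_{j+1}$. This kernel has the required measurability, and $|\theta|\le1$.

By (4.4), the part of the integral in (4.7) over $[t,t_{j+1}]$ equals $\eta_j(X_j(t)-1)$. The part over $[t_{j+1},t_{j+2}]$ equals $a_{j+1}\mathbf 1_{E_{j+1}}\xi_{j+1}=\eta_j$. This proves the identity in (4.7). By independence and (4.2),
$$0<\mathbb EX(t)^2\le a_{j+1}^2e^{2j+1}.$$
Finally, $\log a_{j+1}^2=-t_j+O(j\log j)$ and $t_j\sim j^2/2$. The bound in (4.7) follows.

*Step 2.* Let $\mathcal E(t)=\exp\big(\alpha^{-1/2}W(t)-t/(2\alpha)\big)$ and $Y=\mathcal EX$. Then
$$\mathcal DY(t,s)=\alpha^{-1/2}\mathcal E(t)X(s).$$
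By (4.7), $Y$ solves (4.1) with $\psi=0$. Let $1<p<1+\alpha$, and recall that $\mathbb E\,\mathcal E(t)^p=e^{p(p-1)t/(2\alpha)}$. Subadditivity, independence and the inequalities of Doob and Jensen give
$$
\begin{aligned}
\|Y\|_p^p+\|\mathcal DY\|_p^p&\le C\sum_{m\ge1}m\,\mathbb E\,\mathcal E(m)^p\Big(\int_{m-1}^m\mathbb EX(s)^2ds\Big)^{p/2}\\
&\le C_\varepsilon\sum_{m\ge1}m\exp\Big[\frac{pm}2\Big(\frac{p-1}\alpha-1+\varepsilon\Big)\Big].
\end{aligned}
$$
The series converges for small $\varepsilon$. ∎

Theorems 3.1 and 4.3–4.5 combine into the following statement.

**Corollary 4.6.** *Fix $T>0$, $\alpha\in(0,1)$ and $p\in(1,\infty)$. Every equation satisfying (H) and $I_p<\infty$ has exactly one M-solution in $\mathcal H^p$ if and only if $1+\alpha<p<1+1/\alpha$.*

At $p=1+\alpha$ we have shown that existence fails. We do not decide whether uniqueness holds at that exponent.

## 5. Tail estimates

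The first result shows that, for equations such as (1.2), the moment of order $p^*=1+1/\alpha$ is only just lost.

**Theorem 5.1.** *Assume (H) with $f=0$, $g_0=0$ and $g$ independent of $y$. If $\|\psi\|_{p^*}<\infty$, then the M-solution in $\mathcal H^2$ satisfies*
$$\mathbb P\Big(\int_0^T|Y(t)|^2dt>x^2\Big)\le C_\alpha\,x^{-p^*}\|\psi\|_{p^*}^{p^*},\qquad x>0.$$

*Proof.* Let $\gamma=1-2/p^*$, so that $\frac{1+\gamma}{1-\gamma}=\frac1\alpha$. Put
$$\sigma=\frac{1+\gamma}2,\qquad\rho=\frac{1-\gamma+2\sigma}{1+\gamma}>1,\qquad\varepsilon=\frac\gamma{2\rho}.$$
On $(0,1]$ define
$$\phi(x)=x^\gamma-\varepsilon x^\sigma,\qquad\bar\phi(x)=x^\gamma-\varepsilon\rho x^\sigma.$$
Both functions are positive and increasing, and $\bar\phi\le\phi$. Since $\sigma>\gamma$, we have $-x^2\phi''\ge(1-\gamma)x\phi'>0$. Therefore
$$\phi-\frac{2(\phi')^2}{\phi''}\le\phi+\frac{2x\phi'}{1-\gamma}=\frac{\bar\phi}\alpha.\tag{5.1}$$

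For an event $A\in\mathcal F_{T,0}$ and $0<\delta<1$, put $\xi=\mathbf 1_A\vee\delta$ and
$$N(t,s)=\mathbb E\Big[\sup_{u\le t}\mathbb E[\xi|\mathcal G_u]^{1/\sigma}\,\Big|\,\mathcal K_s\Big].$$
By (2.7) and (5.1), inequality (2.6) holds for $w=\phi(N)$, with $\nu w$ in the integral replaced by $\bar\phi(N)/\alpha$. Repeat the proof of Lemma 2.5 for $v(s)=w(t,s)$, with $F=0$ and no exponential factor. It gives
$$
\begin{aligned}
&\mathbb E\,\phi(N(t,t))|Y(t)|^2+\mathbb E\int_t^T\phi(N(t,s))|Z(t,s)|^2ds\\
&\qquad\le\mathbb E\,\phi(N(t,T))|\psi(t)|^2+\mathbb E\int_t^T\bar\phi(N(t,s))\big(|Z(t,s)|^2+|Z(s,t)|^2\big)ds.
\end{aligned}
$$
Drop the terms in $Z(t,s)$, using $\bar\phi\le\phi$, and integrate over $t$. Since $\bar\phi(N(\cdot,s))$ is increasing, it satisfies (2.5) with constant $1$. We obtain
$$\varepsilon(\rho-1)\,\mathbb E\int_0^TN(t,t)^\sigma|Y(t)|^2dt\le\mathbb E\,N(T,T)^\gamma\int_0^T|\psi|^2dt\le\big(\mathbb EN(T,T)\big)^\gamma\|\psi\|_{p^*}^2.$$
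Jensen's inequality gives $N(t,t)^\sigma\ge\mathbb P(A|\mathcal F_t)$, and Doob's inequality gives $\mathbb EN(T,T)\le C\,\mathbb E\xi^{1/\sigma}$. Letting $\delta\to0$, we arrive at
$$\mathbb E\,\mathbf 1_A\int_0^T|Y|^2dt\le C\,\mathbb P(A)^\gamma\|\psi\|_{p^*}^2.$$
Take $A=\{\int_0^T|Y|^2dt>x^2\}$. ∎

By Theorem 4.3, the power $x^{-p^*}$ cannot be replaced by any smaller power of $x$, even for bounded $\psi$. The last result shows that, in one dimension, the loss of moments requires the argument $Z(s,t)$.

**Proposition 5.2.** *Assume (H) with $k=1$ and with $f,g$ independent of $\zeta$. If $\psi,f_0,g_0$ are bounded, then the M-solution in $\mathcal H^2$ satisfies $\operatorname{ess\,sup}_t\mathbb E|Y(t)|^p<\infty$ for every $p<\infty$.*

*Proof.* Let $p>2$ and $n\ge1$. Define $\phi$ by $\phi(0)=\phi'(0)=0$ and $\phi''(x)=(|x|\wedge n)^{p-2}$. Then
$$|\phi'(x)|\le|x|\phi''(x),\qquad y^2\phi''(x)\le p(p-1)\big(\phi(x)+\phi(y)\big).$$
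Let $F,G$ be the values of $f,g$ along the solution, and let $\lambda$ be as in (2.3). The Itô formula of [10, Lemma 1.3] gives
$$\mathbb E\phi(\lambda(r))=\mathbb E\phi(\psi(t))+\mathbb E\int_r^T\Big(\phi'(\lambda)F+\tfrac12\phi''(\lambda)\big(|G|^2-|Z|^2\big)\Big)ds.$$
Since $\alpha<1$, Young's inequality bounds the integrand by
$$C\phi''(\lambda(s))\big(1+\lambda(s)^2+Y(s)^2\big)\le C\big(1+\phi(\lambda(s))+\phi(Y(s))\big),$$
with $C$ independent of $n$. Apply Gronwall's inequality first in $r$ and then in $t$. This gives $\mathbb E\phi(Y(t))\le C$ for almost every $t$. Let $n\to\infty$. ∎
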